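# A Sharp Threshold for Gradient Reconstruction in Federated LoRA with Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated LoRA with dropout (FedLoDrop) gives each device a sub-adapter obtained by deleting random rows and columns, and its sparse uploads have been suggested to benefit privacy. This paper asks how many rounds a server that follows the protocol needs to reconstruct the full gradient matrix of every device. We answer the question when the private data enter each gradient through a fixed additive matrix, and we let the server see only the sum of the uploads. For an $n\times n$ layer, a rank-$r$ adapter in general position, and dropout rates $1>\gamma_1\ge\dots\ge\gamma_K>0$, the reconstruction time concentrates at
$$T^*=\frac nr\max\Big\{1,\ \max_{1\le k\le K}\frac{k}{2(1-\gamma_1\cdots\gamma_k)}\Big\},$$
with mean deviation $O(n^{7/8})$. No choice of adapters achieves a smaller expected time than $T^*$. Without dropout, the individual gradients of two or more devices are never determined, so it is the masks that defeat secure aggregation. For a single device, dropout rates up to $1/2$ cause no delay to leading order. The proof establishes a sharp injectivity threshold for a structured random matrix in which the same bits supply both the coefficients and the erasure pattern.

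**Index Terms**—Federated learning, low-rank adaptation, dropout, secure aggregation, random matrices.

## I. Introduction

Low-rank adaptation (LoRA) fine-tunes a large model by training a product $BA$ of two thin matrices [1]. The authors in [2] regularized LoRA by dropping random rows of $B$ and columns of $A$. FedLoDrop [3] brings this mechanism to federated learning. Its server assigns each device a dropout rate, draws independent masks, and exchanges only the surviving rows and columns. Remark 2 of [3] suggests that this sparsity also gives some protection against gradient inversion.

Such protection matters because gradients can expose training data [4]. A standard defense is secure aggregation, which discloses only the sum of the uploads [5]. The authors in [6] showed that a malicious server can evade it by sending different, crafted models to different devices. A passive server can also succeed over many rounds if the local gradients change little. It can exploit varying participation [7], [8] or, closest to the present work, the coordinate sets disclosed by gradient sparsification [9]. For LoRA, inversion attacks were developed in [10], [11], and [12] showed that its random projection alone does not provide differential privacy.

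However, these results do not determine what LoRA dropout reveals. In [7]–[9], each gradient coordinate yields its own small linear system. Under LoRA, the server receives only $r$-dimensional projections of the rows and columns of a gradient. Dropout erases some of these projections, but it also changes the remaining ones in every round and on every device. The result is one coupled system in $Kn^2$ unknowns, and counting its equations does not always give the right answer.

This paper determines when that system becomes solvable. We know of no earlier bound on this time. The contributions are as follows.

- **Lower Bound for Every Server:** The expected reconstruction time is at least $T^*$, even if the adapters are chosen maliciously (Theorem 1).
- **Upper Bound for Every Optimizer:** Reconstruction takes $O(n)$ rounds in expectation whenever $B$ has no zero row and $A$ has no zero column (Theorem 2).
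- **Sharp Threshold:** The reconstruction time is $T^*+O(n^{7/8})$ for every prescribed sequence of adapters in general position (Theorem 3). The same holds along the FedLoDrop trajectory for all but countably many learning rates (Corollary 1).
- **Design Implications:** The leakage persists under additive noise, while masks shared within groups of devices restrict it to group sums (Section IV).

## II. Framework of Gradient Reconstruction

### A. Preliminary: FedLoDrop

Consider an $n\times n$ layer, such as a self-attention projection, and write $[n]=\{1,\dots,n\}$. The adapter in round $t$ consists of $B_t\in\mathbb R^{n\times r}$, with rows $b_{ti}^\top$, and $A_t\in\mathbb R^{r\times n}$, with columns $a_{tj}$.

Device $k\in[K]$ has dropout rate $\gamma_k\in(0,1)$, and $p_k=1-\gamma_k$. The server draws the masks
$$D_{kt}=\operatorname{diag}(d_{kti})_{i\in[n]},\qquad E_{kt}=\operatorname{diag}(e_{ktj})_{j\in[n]}.$$
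All mask bits are independent, and those of device $k$ are $\mathrm{Bern}(p_k)$.

Let $\ell_k$ be the local loss as a function of the weight increment, with the aggregation weight absorbed. Device $k$ evaluates it at $\hat W_{kt}=D_{kt}B_tA_tE_{kt}$. After zero-padding, the update in [3] reads
$$B_{t+1}=B_t-\alpha\sum_kD_{kt}\nabla\ell_k(\hat W_{kt})E_{kt}A_t^\top,\qquad
A_{t+1}=A_t-\alpha\sum_kB_t^\top D_{kt}\nabla\ell_k(\hat W_{kt})E_{kt}.\tag{1}$$
We also allow other sequences of adapters, provided that $(A_t,B_t)$ is fixed before the masks of round $t$ are drawn.

### B. View of the Server

The server knows the adapters and masks, and it observes only the two sums in (1). If the uploads are instead visible separately, as in [3], the case $K=1$ applies to each device.

**Assumption 1 (Additive Private Gradient).** For each $k$, $\nabla\ell_k(W)=G_k+\Gamma_k(W)$, where $G_k\in\mathbb R^{n\times n}$ is unknown and the function $\Gamma_k$ is known to the server.

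The choice $\Gamma_k=0$ is the static-gradient idealization used in multi-round attacks [7], [8]. The assumption is exact for least squares with whitened inputs, and for a softmax output layer with public inputs and private labels. For a general deep network it is an approximation.

After subtracting the known terms, the server holds
$$R_t=\sum_kD_{kt}G_kE_{kt}A_t^\top,\qquad C_t=\sum_kB_t^\top D_{kt}G_kE_{kt}.\tag{2}$$
We call row $i$ of $R_t$ the *row record* $(t,i)$, and column $j$ of $C_t$ the *column record* $(t,j)$. Each record gives $r$ scalar equations.

**Definition 1.** Given the realized adapters and masks, let $\mathcal K_T$ be the kernel of the linear map $(G_1,\dots,G_K)\mapsto(R_t,C_t)_{t\le T}$. The *reconstruction time* is $\tau=\min\{T:\mathcal K_T=\{0\}\}$.

From round $\tau$ on, the server obtains every $G_k$ by solving a linear system.

**Remark 1.** Without dropout, (2) depends only on $\sum_kG_k$, so $\tau=\infty$ for $K\ge2$. If the adapter is also frozen, the server never learns more than $2nr-r^2$ independent linear functions of that sum.

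## III. Theoretical Analysis

We first prove a lower bound and a general upper bound. We then show that a suitable selection of the equations (2) is almost linearly independent, which closes the gap.

Throughout, $K$, $r$ and the rates are fixed, and constants in $O(\cdot)$ depend only on them. For nonempty $S\subseteq[K]$, let $q_S=1-\prod_{k\in S}\gamma_k$. Define
$$\kappa=\min_k\min\{p_k,\gamma_k\},\qquad \lambda=\min\Big\{\frac12,\ \min_S\frac{q_S}{|S|}\Big\},\qquad T^*=\frac n{2r\lambda}.\tag{3}$$
Among sets of a given size, $q_S$ is smallest for the devices with the highest rates. Hence (3) agrees with the formula in the abstract.

### A. Lower Bound

**Theorem 1.** For every sequence of adapters, $\mathbb E\tau\ge T^*$.

*Proof:* See Appendix A. ∎

Two obstructions are involved. Each set of devices must appear in at least as many equations as it has unknowns. In addition, some rank-one matrix remains invisible before round $n/r$.

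### B. Upper Bound for Arbitrary Adapters

**Lemma 1.** Suppose that $B_t$ has no zero row and $A_t$ has no zero column. Conditionally on the past, round $t$ reduces the dimension of the kernel by at least $\kappa^2\sqrt{\dim\mathcal K_{t-1}/(2K)}$ in expectation.

**Theorem 2.** If the hypothesis of Lemma 1 holds in every round, then for every integer $T\ge0$,
$$\mathbb E(\tau-T)^+\le\frac{\sqrt{8K}}{\kappa^2}\,\mathbb E\sqrt{\dim\mathcal K_T}.\tag{4}$$
In particular, $\mathbb E\tau\le\sqrt8\,Kn/\kappa^2$.

*Proof:* Both statements are proved in Appendix B. ∎

By (4), a kernel of dimension $o(n^2)$ disappears within $o(n)$ further rounds. It remains to show that the kernel is this small at time $T_0=\lceil T^*\rceil$.

### C. Redundancy Analysis

**Assumption 2 (Prescribed Adapters in General Position).** The sequence $(A_t,B_t)$ is deterministic. In each round, any $r$ columns of $A_t$ are linearly independent, and so are any $r$ rows of $B_t$.

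A frozen adapter in general position satisfies this assumption. No incoherence or conditioning bound is required.

*1) Owners of records:* A row record $(t,i)$ has the bit pattern $(d_{kti})_{k\in[K]}$, and a column record $(t,j)$ has the pattern $(e_{ktj})_{k\in[K]}$. For the analysis only, we independently give each record at most one *owner*, chosen at random among the devices whose bit is $1$. We require that each device be the owner with probability exactly $\lambda$.

Such a rule exists by the supply–demand theorem [18]: demands can be met if every set of consumers has access to at least its total demand. Here each pattern supplies its probability, each device demands $\lambda$, and the condition is $q_S\ge\lambda|S|$.

*2) Relations among records:* Attach a coefficient vector in $\mathbb R^r$ to each record of rounds $1,\dots,T_0$, equal to zero if the record has no owner. The coefficients of the row records form the rows of matrices $U_t\in\mathbb R^{n\times r}$. Those of the column records are denoted by $v_{tj}$.

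In the resulting combination of equations, the $j$-th columns of $G_1,\dots,G_K$ have the coefficient vector $\Phi_j(U)+\Psi_j(v)\in(\mathbb R^n)^K$, where
$$\Phi_j(U)=\Big(\sum_te_{ktj}D_{kt}U_ta_{tj}\Big)_{k\in[K]},\qquad
\Psi_j(v)=\Big(\sum_te_{ktj}D_{kt}B_tv_{tj}\Big)_{k\in[K]}.\tag{5}$$

For $s\le T_0$ and $J\subseteq[n]$, the *subsystem* $(s,J)$ has as unknowns the columns of the $G_k$ indexed by $J$, with all other columns set to zero. Its equations are the owned row records of rounds $t\le s$ and the owned column records with $j\in J$ and $t\le T_0$. Its space of linear relations is
$$\mathcal N(s,J)=\{(U,v):\ U_t=0\text{ for }t>s,\ \ v_{tj}=0\text{ for }j\notin J,\ \ \Phi_j(U)+\Psi_j(v)=0\text{ for }j\in J\}.$$
For $j\notin J$, put
$$\mathcal O_j=\operatorname{Im}\Psi_j,\qquad \mathcal Y_j(s,J)=\Phi_j(\mathcal N(s,J))+\mathcal O_j.$$

Let $J$ be a uniformly random $m$-subset of $[n]$, and let $j$ be uniform outside $J$. Define
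$$w(s,m)=\mathbb E\dim\mathcal N(s,J),\qquad y(s,m)=\mathbb E\dim\mathcal Y_j(s,J).$$
Both are nondecreasing in $s$, and $0\le y\le Kn$. Column $j$ has $K\lambda T_0$ owned records on average, so rank–nullity gives
$$w(s,m)-w(s,m+1)=y(s,m)-rK\lambda T_0,\qquad rK\lambda T_0=\tfrac12Kn+O(1).\tag{6}$$

*3) Main estimates:* Assumption 2 is in force in the next three lemmas. The first says that $\mathcal O_j$ supplies about half of the dimensions missing from any independent product subspace.

**Lemma 2.** Let $\mathcal Z=Z_1\times\dots\times Z_K$ be a random subspace of $(\mathbb R^n)^K$. Suppose that $\mathcal Z$ and the row masks are jointly independent of the patterns and owners of the column records $(t,j)$, $t\le T_0$. Then
$$\mathbb E\dim(\mathcal Z+\mathcal O_j)\ge\tfrac12Kn+\tfrac12\mathbb E\dim\mathcal Z-O(\sqrt n).$$

*Proof:* See Appendix C. ∎

**Lemma 3.** Let $M=\lfloor\sqrt n\rfloor$, $s+M\le T_0$ and $m\le n-r$. Then
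$$\frac{w(s+M,m)-w(s,m)}{2r\lambda M}\le w(s,m)-w(s,m+1)+(1+\kappa^{-K})\big[y(s+M,m)-y(s,m)\big]+O(n^{3/4}).\tag{7}$$

*Proof:* See Appendix D. ∎

Lemma 3 is the central step. Adding rounds creates relations, and adding unknown columns destroys them. Up to the error terms, $2r\lambda$ new columns destroy at least as many relations as one round creates. We may therefore grow the system in this proportion while keeping the relations few. Comparing the effects of adding equations and adding unknowns is an idea from the cavity method [16], which was applied to ranks of sparse matrices in [17].

**Lemma 4.** $\mathbb E\dim\mathcal K_{T_0}=O(n^{7/4})$.

*Proof:* See Appendix E. ∎

### D. Sharp Threshold

**Theorem 3.** Under Assumptions 1 and 2, uniformly over the adapters,
$$\mathbb E|\tau-T^*|=O(n^{7/8}).\tag{8}$$

*Proof:* Lemma 4, inequality (4) and Jensen's inequality give $\mathbb E(\tau-T^*)^+=O(n^{7/8})$. Since $|x|=2x^+-x$, Theorem 1 yields $\mathbb E|\tau-T^*|\le2\,\mathbb E(\tau-T^*)^+$. ∎

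During training, the adapters depend on the earlier masks. For almost every learning rate, this dependence does not delay reconstruction.

**Corollary 1.** Let Assumption 1 hold with real-analytic $\Gamma_k$. Fix the data and an initial adapter in general position. For all learning rates $\alpha$ outside a countable set, the trajectory (1) satisfies (8).

*Proof:* Write $\tau(\alpha)$ for the reconstruction time. Fix a finite sequence of masks for which the system (2) is injective at $\alpha=0$. Some maximal minor of this system is a real-analytic function of $\alpha$ that is nonzero at $0$, so it has at most countably many zeros.

There are countably many finite mask sequences. Outside one countable set, therefore, $\tau(\alpha)\le\tau(0)$ for all masks. Theorem 3 applies at $\alpha=0$ and gives $\mathbb E(\tau(\alpha)-T^*)^+=O(n^{7/8})$. Theorem 1 now gives (8) as before. ∎

The common initialization $B=0$ is not in general position. Corollary 1 applies to training resumed from any checkpoint that is.

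**Remark 2.** Take $K=r=1$ and let both factors be all-ones vectors. Theorem 3 then says that an $n\times n$ matrix is determined by the row and column sums of $(1+o(1))\,n\max\{1,1/(2p)\}$ random submatrices, where each row and column is kept with probability $p$. The constant cannot be improved.

## IV. Implications for FedLoDrop

### A. Effects of Dropout Rate

If a device's uploads are visible individually, its threshold is
$$T^*=\begin{cases}n/r,&0<\gamma\le1/2,\\[2pt] n/(2r(1-\gamma)),&1/2<\gamma<1.\end{cases}$$
By Appendix A, even a malicious server facing no dropout needs $n/r$ rounds. Thus, although dropout shortens each upload, rates up to $1/2$ do not postpone complete reconstruction to leading order. This range includes the rates $0.2$ and $0.3$ used for the GLUE results in [3].

### B. Effects of the Number of Devices

Under secure aggregation with $K\ge2$ devices and a common rate $\gamma$,
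$$T^*=\frac{Kn}{2r(1-\gamma^K)}.$$
This is the number of unknowns divided by the expected number of scalars received per round. Asymptotically, every received scalar is therefore a new linear constraint until all gradients are known.

For illustration, take $\gamma=0.2$ and the configurations in [3]. The leading term is about $387$ rounds for $(n,r,K)=(1024,4,3)$ and about $1280$ rounds for $(4096,16,10)$.

### C. Effects of Noise

Theorem 3 concerns exact observations and does not bound the condition number near $T^*$. With more rounds, an explicit estimator is stable.

**Proposition 1.** Let $A_t=A$ have unit columns and satisfy $AA^\top=(n/r)I$. Suppose that the server observes $\tilde R_t=R_t+N_t$, where the $N_t$ are i.i.d., square-integrable and independent of the masks. Then
$$\hat G_k=\frac1{Tp_k^2\gamma_k}\sum_{t\le T}\tilde R_tA(E_{kt}-p_kI)
\quad\text{satisfies}\quad
\mathbb E\|\hat G_k-G_k\|_F^2\le\frac n{rT}\cdot\frac{\mathbb E\|\tilde R_1\|_F^2}{p_k^4\gamma_k^2}.$$

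*Proof:* The only term of $(\tilde R_tA)_{ij}$ that depends on $e_{ktj}$ is $d_{kti}e_{ktj}(G_k)_{ij}$. Each summand thus has mean $p_k^2\gamma_kG_k$. The summands are i.i.d., and each has squared norm at most $(n/r)\|\tilde R_t\|_F^2$. ∎

### D. Effects of Shared Masks

Suppose that the devices are divided into groups, each with one rate and one pair of masks per round. Then (2) depends only on the group sums of the $G_k$. No member of a group of size at least two is ever reconstructed. If different groups have independent masks, Theorem 3 applies to the group sums, with $K$ equal to the number of groups.

## V. Conclusion

We determined, to leading order, how many rounds a FedLoDrop server needs to reconstruct every local gradient in the additive model. Independent masks remove the protection given by the low-rank projection and by secure aggregation. A server that follows the protocol is asymptotically as fast as one that chooses the adapters maliciously.

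The threshold is proved for square layers, fixed rank and time-invariant rates. Its lower bound concerns arbitrary gradient matrices, and prior knowledge such as low rank can shorten an attack. Rectangular layers, unknown curvature and the conditioning of the system near the threshold remain open.

## Appendix A: Proof of Theorem 1

If $rT<n$, choose $x\ne0$ orthogonal to the columns of all $D_{1t}B_t$ with $t\le T$. Likewise, choose $z\ne0$ orthogonal to the columns of all $E_{1t}A_t^\top$. Then $(xz^\top,0,\dots,0)\in\mathcal K_T$. Hence $\tau\ge n/r$ for any masks.

Next fix $S$, and consider the $|S|n^2$-dimensional space of tuples with $G_k=0$ for $k\notin S$. A record vanishes on this space unless its pattern contains a device of $S$. Let $H_t$ count the records of round $t$ whose pattern does. Injectivity at time $\tau$ requires
$$r\sum_{t\le\tau}H_t\ge|S|n^2.$$
Each $H_t$ is independent of the past and has mean $2nq_S$, and $\tau$ is a stopping time. If $\mathbb E\tau<\infty$, Wald's identity gives $\mathbb E\tau\ge|S|n/(2rq_S)$. Together, the two bounds give $\mathbb E\tau\ge T^*$. ∎

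## Appendix B: Proofs of Lemma 1 and Theorem 2

### A. Real-Valued Masks

The argument of this subsection follows Flanders [13]; see [14] for a related product inequality.

Let $\delta=\dim\mathcal K_{t-1}>0$. Let $\rho$ be the largest rank of the map (2) on $\mathcal K_{t-1}$ when the masks range over all real diagonal matrices. For some $k$, the projection $\mathcal G$ of $\mathcal K_{t-1}$ onto the component $G_k$ has dimension at least $\delta/K$.

Set the masks of the other devices to zero and take $D_{kt}=I$. Since $A_t$ has no zero column, some $u\in\mathbb R^r$ makes all entries of $A_t^\top u$ nonzero. As $E_{kt}$ varies, $E_{kt}A_t^\top u$ ranges over $\mathbb R^n$. Hence $\dim\mathcal Gz\le\rho$ for all $z\in\mathbb R^n$. By symmetry, $\dim x^\top\mathcal G\le\rho$ for all $x\in\mathbb R^n$.

Choose $z_0$ maximizing $\dim\mathcal Gz$, and choose $G^{(a)}\in\mathcal G$ such that the vectors $G^{(a)}z_0$ form a basis of $V=\mathcal Gz_0$. Suppose that $G\in\mathcal G$ satisfies $Gz_0=0$ and $Gz\notin V$ for some $z$. For small $\epsilon\ne0$, the vectors $G^{(a)}(z_0+\epsilon z)$ and $G(z_0+\epsilon z)=\epsilon Gz$ are independent, contradicting maximality.

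Thus every $G\in\mathcal G$ with $Gz_0=0$ has its columns in $V$. Such a matrix is determined by the rows $x^\top G$ with $x$ in a basis of $V$. It follows that
$$\delta/K\le\dim\mathcal G\le\rho+\rho^2\le2\rho^2.\tag{9}$$

### B. Bernoulli Masks

Let $z$ be a vector of independent bits, each taking either value with probability at least $\kappa$. For a nonzero polynomial $P$, let $\operatorname{mult}_zP$ be its order of vanishing at $z$. Then
$$\mathbb E\operatorname{mult}_zP\le(1-\kappa)\deg P.\tag{10}$$
This is the multiplicity Schwartz–Zippel lemma of [15] for biased bits, and the same induction proves it.

Write $z=(z',x)$, and let $P_l(z')x^l$ be the leading term of $P$ in $x$. Given $z'$, choose a derivative $\partial$ in the variables $z'$, of order $\operatorname{mult}_{z'}P_l$, with $\partial P_l(z')\ne0$. The polynomial $Q=\partial P(z',\cdot)$ has degree $l$, and
$$\operatorname{mult}_zP\le\operatorname{mult}_{z'}P_l+\operatorname{mult}_xQ.$$
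The last term has conditional mean at most $(1-\kappa)l$. Since $\deg P_l\le\deg P-l$, (10) follows by induction on the number of variables.

Now let a matrix depend linearly on $z$ and have rank $\rho$ at some real point. Apply (10) to a $\rho\times\rho$ minor that is nonzero at that point. The corank of the corresponding submatrix at $z$ is at most the order of vanishing of its determinant. The expected rank of the matrix is therefore at least $\kappa\rho$.

The map (2) is linear in the row masks and in the column masks separately. Replacing first the column masks and then the row masks by random bits gives expected rank at least $\kappa^2\rho$. With (9), this proves Lemma 1.

### C. Time to Eliminate the Kernel

Put $\delta_t=\dim\mathcal K_t$. Whenever $\delta_{t-1}>0$,
$$\sqrt{\delta_{t-1}}-\sqrt{\delta_t}\ge\frac{\delta_{t-1}-\delta_t}{2\sqrt{\delta_{t-1}}}.$$
Lemma 1 then gives
$$\mathbb E\sqrt{\delta_{t-1}}-\mathbb E\sqrt{\delta_t}\ge\frac{\kappa^2}{\sqrt{8K}}\Pr(\tau\ge t).$$
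Summing over $t>T$ proves (4). The final claim follows from $\delta_0=Kn^2$. ∎

## Appendix C: Proof of Lemma 2

We construct a second copy of $\mathcal O_j$ that, after rescaling, nearly complements it.

### A. A Coupled Copy

Independently for each $t$, couple the pattern $e_t=(e_{ktj})_k$ and its owner with an identically distributed pattern $e'_t$ and owner, so that no device owns both. To construct the coupling, take $\zeta$ uniform on $[0,1)$, and let $k$ own $e_t$ when $\zeta\in[(k-1)\lambda,k\lambda)$. Use $\zeta+\frac12$ modulo $1$ for $e'_t$. Then draw each pattern from its conditional law given its owner, or given that it has none. This is valid because $K\lambda\le1$ and $\lambda\le\frac12$.

The coupled pairs are taken independent of $\mathcal Z$ and the row masks. Let $\mathcal O'_j$ be the space defined by the second copies and the same row masks. Let $\Lambda$ multiply the $k$-th component of a vector by $k$.

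Since $\Lambda\mathcal Z=\mathcal Z$, the spaces $\mathcal Z+\mathcal O_j$ and $\mathcal Z+\Lambda\mathcal O'_j$ have the same expected dimension. Their intersection contains $\mathcal Z$, so
$$2\,\mathbb E\dim(\mathcal Z+\mathcal O_j)\ge\mathbb E\dim(\mathcal O_j+\Lambda\mathcal O'_j)+\mathbb E\dim\mathcal Z.\tag{11}$$

Let $F_t\subseteq\mathbb R^K$ be spanned by $e_t$, if it has an owner, and by $\Lambda e'_t$, if $e'_t$ has an owner. Let $f_t(S)$ be the dimension of the projection of $F_t$ onto the coordinates in $S$.

If the owners are $k\ne l$, the minor of these two vectors on coordinates $k,l$ equals $l-k\,(e_t)_l(e'_t)_k\ne0$. Hence $f_t(S)$ is always at least the number of owners in $S$, and
$$\mathbb Ef_t(S)\ge2\lambda|S|.\tag{12}$$

For $S\subseteq[K]$, define
$$\mathcal L_t^S=\Big\{g\in(\mathbb R^n)^K:\ g_k=0\text{ for }k\notin S,\ \ \sum_k\phi_kB_s^\top D_{ks}g_k=0\text{ for all }s\le t,\ \phi\in F_s\Big\}.$$
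The orthogonal complement of $\mathcal O_j+\Lambda\mathcal O'_j$ is $\mathcal L_{T_0}^{[K]}$. By (11), it suffices to show that this space has expected dimension $O(\sqrt n)$.

### B. Progress in One Round

Let $V\subseteq\mathbb R^n$ be a fixed subspace of dimension $h$. We claim that $g\mapsto B_t^\top D_{kt}g$ maps $V$ onto $\mathbb R^r$, except with probability at most
$$\Pr\big(\mathrm{Bin}(\lfloor h/r\rfloor,\kappa)<r\big).\tag{13}$$

Choose coordinates $i_1,\dots,i_h$ and a basis of $V$ whose restriction to them is the identity matrix. Condition on the mask bits at all other coordinates. The image of the $a$-th basis vector is then $d_{kti_a}b_{ti_a}$ plus a fixed vector.

Expose these images in groups of $r$. If the span obtained so far is proper, general position provides a vector $b_{ti_a}$ in the next group that lies outside it. At least one value of $d_{kti_a}$ then gives an image outside the span. Each group thus enlarges a proper span with probability at least $\kappa$, which proves (13).

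Call a nonempty set $S$ *unresolved* at time $t$ if, for every $k\in S$, the projection of $\mathcal L_t^S$ onto $g_k$ has dimension at least $\sqrt n$. A set that is unresolved at time $t$ was unresolved at all earlier times.

Suppose that $S$ is unresolved at time $t-1$. Apply (13) to the devices of $S$ in turn, each time restricting to the kernel of the maps already exposed. Every projection involved has dimension at least $\sqrt n-Kr$. Hence the map
$$\mathcal L_{t-1}^S\to(\mathbb R^r)^S,\qquad g\mapsto(B_t^\top D_{kt}g_k)_{k\in S},$$
is onto except with probability $O(e^{-c\sqrt n})$, for a constant $c>0$. When it is onto,
$$\dim\mathcal L_t^S=\dim\mathcal L_{t-1}^S-rf_t(S).\tag{14}$$
By a union bound, (14) holds for all such $S$ and all $t\le T_0$ outside an event of probability $O(ne^{-c\sqrt n})$. This event contributes $o(1)$ to the expected dimension.

### C. Completing the Proof

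Start from $S=[K]$ at time $T_0$. While $S$ is nonempty and not unresolved, remove a device whose projection has dimension below $\sqrt n$. Each removal lowers $\dim\mathcal L_{T_0}^S$ by less than $\sqrt n$. The process ends at the empty set or at an unresolved set. Outside the exceptional event, (14) therefore gives
$$\dim\mathcal L_{T_0}^{[K]}\le K\sqrt n+\sum_{S\ne\emptyset}\Big(|S|n-r\sum_{t\le T_0}f_t(S)\Big)^+.$$
By (12) and $2r\lambda T_0\ge n$, each expression in parentheses has nonpositive mean. Its variance is $O(n)$, since the $f_t(S)$ are bounded and independent over $t$. The right side thus has mean $O(\sqrt n)$. ∎

## Appendix D: Proof of Lemma 3

Fix $J$ with $|J|=m$, and fix $j\notin J$. In this appendix, $t$ ranges over $s+1,\dots,s+M$. Define
$$\mathcal P_t=\{U_t:(U,v)\in\mathcal N(t,J)\},\qquad \mathcal U_t=\mathcal P_ta_{tj},\qquad Z_k=\sum_tD_{kt}\mathcal U_t,\qquad \mathcal Z=Z_1\times\dots\times Z_K.$$
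None of these spaces depends on the patterns or owners of column $j$. Let $z$ be the mean of $\dim\mathcal Z$, averaged also over $J$ and $j$. We compare both sides of (7) with $z/2$.

### A. Relations Created by New Rounds

The kernel of the map $(U,v)\mapsto U_t$ on $\mathcal N(t,J)$ is $\mathcal N(t-1,J)$. Therefore
$$\dim\mathcal N(t,J)-\dim\mathcal N(t-1,J)=\dim\mathcal P_t.$$
A matrix $U_t$ is determined by its products with any $r$ columns of $A_t$. Averaging over the $r$-subsets of $[n]\setminus J$ gives
$$w(s+M,m)-w(s,m)\le r\,\mathbb E\sum_t\dim\mathcal U_t.\tag{15}$$

Let $I_t$ be the set of rows whose record in round $t$ has an owner, so that $\mathcal U_t\subseteq\mathbb R^{I_t}$. Let $\nu=\lfloor\lambda M\rfloor$, and choose algebraically independent real numbers $c_{klt}$. Consider the map
$$\Theta:\ \prod_t\mathbb R^{I_t}\to(\mathbb R^n)^{K\nu},\qquad (u_t)_t\mapsto\Big(\sum_tc_{klt}D_{kt}u_t\Big)_{k\in[K],\,l\in[\nu]}.$$
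It sends $\prod_t\mathcal U_t$ into $\prod_kZ_k^\nu$. Hence
$$\sum_t\dim\mathcal U_t\le\nu\dim\mathcal Z+\dim\ker\Theta.$$

The map $\Theta$ acts separately on each coordinate $i$. Its matrix there has entries $c_{klt}d_{kti}$, with rows indexed by $(k,l)$ and columns by the rounds $t$ with $i\in I_t$.

Let $N_{ki}$ be the number of these rounds in which $k$ owns the record $(t,i)$. Match $\min\{\nu,N_{ki}\}$ of them to distinct rows $(k,l)$. The matched entries are nonzero, so by algebraic independence the corresponding minor is nonzero. Consequently,
$$\dim\ker\Theta\le\sum_{k,i}(N_{ki}-\nu)^+.$$
Since $N_{ki}\sim\mathrm{Bin}(M,\lambda)$, the right side has mean $O(n\sqrt M)$. Substituting into (15),
$$\frac{w(s+M,m)-w(s,m)}{2r\lambda M}\le\frac z2+O\big(n/\sqrt M\big).\tag{16}$$

### B. Relations Destroyed by a New Column

Write $\mathcal Y(t)=\mathcal Y_j(t,J)$. We bound the part of $\mathcal Z$ lying outside $\mathcal Y(s+M)$ by changing the bits of column $j$ in one round at a time.

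Fix $t$, and set
$$\mathcal Y^\circ=\Phi_j(\mathcal N(t-1,J))+\{\Psi_j(v):v_{tj}=0\}.$$
This space has codimension at most $r$ in $\mathcal Y(t-1)$. It does not depend on the pattern or owner of the column record $(t,j)$.

For $e\in\{0,1\}^K$, let $\Phi^e$ be the restriction of $\Phi_j$ to $\mathcal N(t,J)$, with the pattern of $(t,j)$ replaced by $e$. Put
$$\Delta(e)=\dim(\operatorname{Im}\Phi^e+\mathcal Y^\circ)-\dim\mathcal Y^\circ.$$
The function $\Delta$ is independent of the actual pattern. At the actual pattern, its value is at most $\dim\mathcal Y(t)-\dim\mathcal Y(t-1)+r$. Every pattern has probability at least $\kappa^K$, so
$$\mathbb E\sum_e\Delta(e)\le\kappa^{-K}\,\mathbb E\big[\dim\mathcal Y(t)-\dim\mathcal Y(t-1)+r\big].\tag{17}$$

If $e$ is the $k$-th unit vector, then by (5) the image of $\Phi^e-\Phi^0$ is $D_{kt}\mathcal U_t$, placed in component $k$. Hence
$$\prod_kD_{kt}\mathcal U_t\subseteq\sum_e\operatorname{Im}\Phi^e.$$
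Since $\mathcal Y^\circ\subseteq\mathcal Y(s+M)$, adding this product to $\mathcal Y(s+M)$ raises the dimension by at most $\sum_e\Delta(e)$.

Sum (17) over $t$, and average over $J$ and $j$. With $\eta=y(s+M,m)-y(s,m)$, this gives
$$\mathbb E\dim\big(\mathcal Z+\mathcal Y(s+M)\big)\le y(s,m)+(1+\kappa^{-K})\eta+O(M).$$
The space on the left contains $\mathcal Z+\mathcal O_j$. By Lemma 2, its expected dimension is at least $\frac12Kn+\frac12z-O(\sqrt n)$. Using (6), we obtain
$$\frac z2\le w(s,m)-w(s,m+1)+(1+\kappa^{-K})\eta+O(M+\sqrt n).\tag{18}$$
Combining (16) and (18) with $M=\lfloor\sqrt n\rfloor$ proves (7). ∎

## Appendix E: Proof of Lemma 4

We may assume that $n$ is large. Let $M=\lfloor\sqrt n\rfloor$, $M'=\lceil2r\lambda M\rceil$ and $L=\lfloor n^{1/4}\rfloor$. Let $H$ be the largest integer with $(H+L)M\le T_0$ and $HM'\le n-r$. Then $H=n/(2r\lambda M)+O(L)$, so
$$HM=T^*+O(n^{3/4}),\qquad HM'=n+O(n^{3/4}).\tag{19}$$

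For $0\le h\le H$, define
$$\bar w_h(m)=\frac1L\sum_{l=0}^{L-1}w\big((h+l)M,m\big).$$
For $h<H$, average (7) over $s=(h+l)M$ with $0\le l<L$. The differences of $y$ telescope, and their average is at most $Kn/L=O(n^{3/4})$. The numerator on the left of (7) is nonnegative, so its denominator may be increased to $M'$. Hence
$$\frac{\bar w_{h+1}(m)-\bar w_h(m)}{M'}\le\bar w_h(m)-\bar w_h(m+1)+O(n^{3/4}).\tag{20}$$

By (6) and the monotonicity of $y$ in $s$, the difference $\bar w_{h+1}(m)-\bar w_h(m)$ is nonincreasing in $m$. Sum (20) over $hM'\le m<(h+1)M'$, and bound each left side from below by its value at $m=(h+1)M'$. The term $\bar w_h((h+1)M')$ cancels, leaving
$$\bar w_{h+1}\big((h+1)M'\big)\le\bar w_h(hM')+O(M'n^{3/4}).$$
Initially, $\bar w_0(0)\le rnLM=O(n^{7/4})$. Iterating and using the monotonicity of $w$ in $s$, we get
$$w(HM,HM')\le\bar w_H(HM')=O(n^{7/4}).\tag{21}$$

By (19), a subsystem $(HM,J)$ with $|J|=HM'$ has on average
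$$rK\lambda\,(n\cdot HM+T_0\cdot HM')=Kn^2+O(n^{7/4})$$
scalar equations. Its rank is the number of its equations minus $\dim\mathcal N(HM,J)$. By (21), its expected rank, averaged over $J$, is at least $Kn^2-O(n^{7/4})$.

The matrix of this subsystem is a submatrix of the full system at time $T_0$, which has $Kn^2$ unknowns. Therefore $\mathbb E\dim\mathcal K_{T_0}=O(n^{7/4})$. ∎
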